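# AN EXACT CONSISTENCY CRITERION FOR THE L₁-METHOD IN THE NONLINEAR AUTOREGRESSIVE MODEL

Claude

*Autonomous unpublished manuscript*

Running head: Exact criterion for the L₁-method

**Abstract** Let $X_{n+1}=F(X_n)+\sigma(X_n)\varepsilon_{n+1}$ be an autoregression in $\mathbb R^d$, and let $m_n$ be the recursive kernel estimator, with bandwidth $n^{-a}$, of the conditional $L_1$-median. Cadre and Larramendy-Valverde proved that $m_n$ is strongly consistent, uniformly on compact sets, when $ad(4+d)<1$, the model is stable and several moment conditions hold. Without any stability or moment assumption, we show that this consistency holds if and only if
$$\sum_{n\ge2}\frac{n^{ad-1}\log n}{\sum_{i=1}^nP(\|X_i\|\le1)}<\infty .$$
For a stable model the condition reads $ad<1$. We also obtain an exact criterion for arbitrary nonincreasing bandwidths, almost sure rates, and a data-driven bandwidth that is consistent for every recurrent model.

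**AMS subject classification:** 62M10, 62M20, 62G20, 60J05.

**Key-words and phrases:** nonlinear autoregression, $L_1$-median, recursive estimator, null recurrence, necessary and sufficient condition.

## Introduction

Let $(X_n)_{n\ge0}$ be the $\mathbb R^d$-valued process
$$X_{n+1}=F(X_n)+\sigma(X_n)\varepsilon_{n+1},\qquad n\ge0,$$
where the $\varepsilon_n$ are i.i.d. and independent of $X_0$. If $\alpha_0$ is the $L_1$-median of the noise, the conditional $L_1$-median of $X_{n+1}$ given $X_n=x$ is $m(x)=F(x)+\sigma(x)\alpha_0$. Cadre and Larramendy-Valverde [2] estimate $m(x)$ by a weighted $L_1$-median $m_n(x)$, in which the $i$-th observation has bandwidth $i^{-a}$. Their main theorem gives almost sure convergence, uniformly on compact sets, when $ad(4+d)<1$. It requires a stable model, $\sup_nE\|X_n\|<\infty$, Hölder coefficients with $\inf\sigma>0$, and a noise with three moments, a unique median and a positive Lipschitz density.

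Our purpose is to find exactly when this conclusion holds. For independent data, conditional $L_1$-medians have been studied by Cardot et al. [3] and by Chaouch and Laïb [4], and exact bandwidth conditions in density estimation go back to Deheuvels [5]. For autoregressions and recurrent regressors, the uniform results that we know give sufficient conditions only. The $L_2$-analogue of $m_n$ is treated by Duflo [8] and by Hilgert and Portier [13], who assume $2ad<1$, a contraction condition and more than two moments. After the pointwise theory of Karlsen and Tjøstheim [14], uniform results for null recurrent regressors were proved by Gao et al. [12], Wang and Chan [20] and Duffy [7]; see Li and Li [16] for a quantile method. For instance, Theorem 3.1 of [20] gives a rate in probability when the mean occupation time $G_n$ is regularly varying with positive index, $G_nh_n/n^{\epsilon}\to\infty$ for some $\epsilon>0$, and the errors have $2+2/\epsilon$ moments. Several of these works allow growing domains, which we do not consider.

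We give a necessary and sufficient condition. It takes the form of a single series, which covers stable, null recurrent and transient models. It needs no moment and no regular variation, and it holds for every norm. For stable models it enlarges the range $ad<1/(4+d)$ of [2] to $ad<1$, and shows that no further enlargement is possible. For null recurrent models it shows that the natural analogue $G_nh_n^d/\log n\to\infty$ of the classical bandwidth condition is not sufficient.

The proof has three parts. First, the increments of the $L_1$-criterion are bounded, so exponential martingales control the error in terms of the observed number of visits to a ball. Second, a four-step version of the splitting method of Athreya and Ney [1] and Nummelin [17] exhibits independent pairs $(X_{i-1},X_i)$ inside the trajectory. When the bandwidth is too small, a few of these pairs fall in the same window and displace the median. Third, renewal theory turns the resulting condition on the trajectory into a series.

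Section 1 contains the statements, Section 2 works out examples, and the proofs occupy Section 3.

## 1. Notations, hypotheses and main results

### 1.1 Notations and hypotheses

**The model.** We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$. The closed ball with centre $x$ and radius $r>0$ is $B(x,r)$, we set $B_r=B(0,r)$, and $|A|$ is the Lebesgue measure of $A$. Let $\varepsilon=\varepsilon_1$, let $\mathcal F_n$ be generated by $X_0,\dots,X_n$, and let $\mathcal F_{-1}$ be trivial. The law of $X_0$ is arbitrary. Our only standing hypothesis on the model is the following.

**(C0)** $F$ and $\sigma$ are continuous, $\sigma(x)>0$ for all $x$, and $\varepsilon$ has a density $g$ which is bounded away from $0$ on each ball.

It holds under the assumptions of [2]. The transition density $p(z,y)=\sigma(z)^{-d}g((y-F(z))/\sigma(z))$ then satisfies
$$p_r:=\inf_{z,y\in B_r}p(z,y)>0\qquad\text{for all } r>0 .$$

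Following Kemperman [15], we avoid moments by setting $\psi(\alpha)=E[\|\varepsilon-\alpha\|-\|\varepsilon\|]$. By Lemma 3.1, $\psi$ has a unique minimizer $\alpha_0$. We put
$$m=F+\sigma\alpha_0,\qquad \Psi(v)=\psi(\alpha_0+v)-\psi(\alpha_0).$$

The occupation time of the unit ball and its mean are
$$T_n=\sum_{i=1}^n\mathbf 1\{X_i\in B_1\},\qquad G_n=E[T_n],$$
with $T_{-1}=T_0=0$. We call the model *recurrent* if $T_n\to\infty$ with probability 1 (w.p. 1), and *positive recurrent* if $\liminf G_n/n>0$. It is *stable*, in the sense of [2], if w.p. 1 its empirical measures converge weakly to a fixed probability measure.

**The estimators.** The kernel $K:\mathbb R_+\to\mathbb R_+$ is Lipschitz, not identically zero, and supported in $[0,1]$. A *bandwidth sequence* is a sequence $1\ge h_1\ge h_2\ge\dots>0$ such that $h_i$ is $\mathcal F_{i-2}$-measurable. Let
$$w_i(x)=h_i^{-d}K\Big(\frac{\|X_{i-1}-x\|}{h_i}\Big),\quad W_n(x)=\sum_{i=1}^nw_i(x),\quad f_n(x,\alpha)=\sum_{i=1}^nw_i(x)\|X_i-\alpha\| .$$
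The estimator $m_n(x)$ is any minimizer of $f_n(x,\cdot)$. The choice $h_i=i^{-a}$ gives the estimator of [2]. For $S\subset\mathbb R^d$, let
$$\mathrm{Err}_n(S)=\sup_{x\in S}\|m_n(x)-m(x)\| .$$
If $W_n(x)=0$, every point is a minimizer and the error at $x$ is counted as $+\infty$. The null sets below do not depend on the choice of the minimizers.

### 1.2 The robust estimator

**Theorem 1.1** *Let $h_n=n^{-a}$ with $a>0$. Then $\mathrm{Err}_n(S)\to0$ w.p. 1 for every compact set $S$ if and only if*
$$\sum_{n\ge2}\frac{n^{ad-1}\log n}{G_n}<\infty. \tag{1.1}$$
*If the model is recurrent and (1.1) fails, then w.p. 1, $\limsup_n\mathrm{Err}_n(D)>0$ for every ball $D$.*

**Remark 1.1** For a positive recurrent model, (1.1) is equivalent to $ad<1$. By Lemma 3.2, stability alone implies positive recurrence, and so does $\sup_nE\|X_n\|<\infty$ alone. Hence Theorem 1.1 contains the main theorem of [2].

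Theorem 1.1 comes from a criterion on the trajectory, in which the bandwidths need no regularity beyond monotonicity. Define the event
$$\Lambda=\Big\{h_n\to0\ \text{ and }\ \frac{T_nh_n^d}{\log(1/h_n)}\to\infty\Big\}.$$

**Theorem 1.2** *(i) For any bandwidth sequence, w.p. 1 on $\Lambda$, $\mathrm{Err}_n(S)\to0$ for every compact set $S$.*

*(ii) Assume that the model is recurrent and that $(h_n)$ is deterministic and tends to $0$. Then w.p. 1 on $\Lambda^c$, $\limsup_n\mathrm{Err}_n(D)>0$ for every ball $D$.*

For rates we need three more conditions. Let $q_r(z)=\operatorname{ess\,sup}_{y\in B_r}p(z,y)$.

**(C1)** For some $H\in(0,1]$, $m$ is Hölder of order $H$ on each ball.

**(C2)** There is $C<\infty$ such that $\Psi(v)\le C\|v\|^2$ for all $v$.

**(C3)** For each $r$, $\sum_{i=0}^nq_r(X_i)=O(1+T_n)$ w.p. 1.

Section 2.3 gives simple sufficient conditions for (C2) and (C3), none of which involves a moment.

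**Theorem 1.3** *Assume (C1)–(C3). For any bandwidth sequence, w.p. 1 on $\Lambda$ and for every compact set $S$,*
$$\mathrm{Err}_n(S)^2=O\Big(\frac{\log T_n}{T_nh_n^d}+\frac1{T_n}\sum_{i=1}^nh_i^{2H}\,\mathbf 1\{X_i\in B_1\}\Big).$$

**Remark 1.2** For a positive recurrent model and $h_n=n^{-a}$ with $ad<1$, this gives w.p. 1
$$\mathrm{Err}_n(S)=O\big(n^{-(1-ad)/2}\sqrt{\log n}+n^{-aH}\big).$$
The exponent of the first term is twice the one announced in Remark 1.4 of [2] for stationary, geometrically mixing sequences. The second term is the bias.

For some recurrent models, (1.1) fails for every $a>0$. The remedy is to index the bandwidth by the number of visits. Random normalizations of this kind are familiar in pointwise estimation; see [14] and Delattre and Gaïffas [6].

**Corollary 1.1** *Assume that the model is recurrent, and let $M_i=3+T_{i-2}$.*

*(i) If $h_i=M_i^{-a}$ with $0<ad<1$, then w.p. 1, $\mathrm{Err}_n(S)\to0$ for every compact set $S$.*

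*(ii) If (C1)–(C3) hold and $h_i=(\log M_i/M_i)^{1/(2H+d)}$, then w.p. 1, for every compact set $S$,*
$$\mathrm{Err}_n(S)=O\big((\log T_n/T_n)^{H/(2H+d)}\big).$$

The last bound is Stone's optimal uniform rate [19] for a regression with $T_n$ independent observations.

### 1.3 Statistical prediction

Under (1.1), $m_n(X_n)-m(X_n)$ tends to $0$ w.p. 1 along the times at which $X_n$ lies in a given compact set. In the positive recurrent case, $(X_n)$ is moreover tight by Lemma 3.2. This gives the following extension of Corollary 1.1 of [2].

**Corollary 1.2** *Assume that the model is positive recurrent and that $h_n=n^{-a}$ with $0<ad<1$. Then, for any measurable choice of $m_n$, $m_n(X_n)-m(X_n)\to0$ in probability.*

## 2. Examples

We write $u_n\asymp u_n'$ when the ratio is bounded away from $0$ and $\infty$ for large $n$.

### 2.1 Contracting models

Suppose that $\|F(x)\|\le\rho\|x\|+C$ with $\rho<1$, that $\sigma$ is bounded and that $E\log(1+\|\varepsilon\|)<\infty$. Then
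$$\|X_n\|\le\rho^n\|X_0\|+C'\sum_{i=1}^n\rho^{n-i}(1+\|\varepsilon_i\|).$$
The sum has the law of a partial sum of an almost surely convergent series. So $(X_n)$ is tight, the model is positive recurrent by Lemma 3.2, and the exact condition is $ad<1$.

This covers Cauchy noise. It also covers the contracting models simulated in [2] with $\sigma(x)=\exp(-|x|)$, which do not satisfy the hypothesis $\inf\sigma>0$ made there.

### 2.2 Unit root models

Let $F(x)=x$, $\sigma=1$ and $X_0=0$.

*Stable noise.* If $d=1$ and $\varepsilon$ is symmetric stable with index $\theta\in(1,2]$, then $G_n\asymp n^{1-1/\theta}$. The exact condition is $a<1-1/\theta$, which is $a<1/2$ for Gaussian noise.

*Slow recurrence.* For the Cauchy walk on the line and the Gaussian walk in the plane, $G_n\asymp\log n$. These models are recurrent by Lemma 3.2, yet for every $a>0$ the estimator of [2] fails to converge uniformly on any ball. Both parts of Corollary 1.1 apply to them, by Section 2.3.

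*The boundary.* Let $d=1$, $1<\theta<2$ and $s>0$. Take a symmetric noise satisfying (C0), with
$$P(|\varepsilon|>y)\sim y^{-\theta}(\log y)^{-s\theta}.$$
With $c_n=n^{1/\theta}(\log n)^{-s}$, the sequence $X_n/c_n$ converges in law to a symmetric stable law. The local limit theorem for nonlattice laws [18] gives $P(|X_n|\le1)\asymp1/c_n$, so $G_n\asymp n^{1-1/\theta}(\log n)^s$. For $a=1-1/\theta$, condition (1.1) holds if and only if $s>2$. Thus for $1<s\le2$, uniform strong consistency fails although $G_nh_n/\log n\to\infty$.

### 2.3 Conditions (C2) and (C3)

Let $g_0$ be the density of $\varepsilon-\alpha_0$. Since $\Psi\ge0$,
$$\Psi(v)\le\Psi(v)+\Psi(-v)=\int(\|y+v\|-\|y\|)\,(g_0(y)-g_0(y+v))\,dy .$$
So (C2) holds for every norm when $\int|g(y+v)-g(y)|\,dy\le C\|v\|$, that is, when $g$ has bounded variation.

It also holds for the Euclidean norm when $g$ is bounded. Indeed, $\|y+v\|+\|y-v\|-2\|y\|$ is at most $\|v\|^2/\|y\|$, which suffices for $d\ge2$, and it equals $2(|v|-|y|)_+$ for $d=1$.

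By Lemma 3.2(d), (C3) holds for every positive recurrent model with $g$ bounded and $\inf\sigma>0$.

Without positive recurrence, (C3) holds when $0<\inf\sigma\le\sup\sigma<\infty$ and $g(y)\le C\int_{B(y,1)}g$ for all $y$. This includes the Gaussian, Student and symmetric stable laws. Indeed, in this case $q_r(z)\le C'P(X_1\in B_{r+\sup\sigma}\mid X_0=z)$, and (C3) follows from (3.1) and Lemma 3.2(a).

## 3. Proofs

Multiplying $K$ by a constant does not change $m_n$, so we assume $K\le1$. We write
$$b_i=h_i^{-d},\qquad\kappa=\int_{\mathbb R^d}K(\|u\|)\,du,\qquad V_n(r)=\sum_{i=0}^n\mathbf 1\{X_i\in B_r\}.$$
The unnumbered constants $c,C$ are positive and may change from line to line.

We use repeatedly a standard form of the conditional Borel–Cantelli lemma (see Freedman [11]). Let $(\xi_i)$ be adapted to some filtration, with values in $[0,1]$, and let $\bar\xi_i$ be the conditional mean of $\xi_i$ given the past. On $[0,1]$ we have $\exp(-s)\le1-s/2$ and $\exp(s)\le1+2s$. Hence $\exp\sum_{i\le n}(\bar\xi_i/2-\xi_i)$ and $\exp\sum_{i\le n}(\xi_i-2\bar\xi_i)$ are supermartingales. By the maximal inequality, with probability at least $1-2\exp(-y)$,
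$$\frac12\sum_{i\le n}\bar\xi_i-y\ \le\ \sum_{i\le n}\xi_i\ \le\ 2\sum_{i\le n}\bar\xi_i+y\qquad\text{for all }n. \tag{3.1}$$
In particular, w.p. 1, (3.1) holds with some finite random $y$.

The theorems rest on five lemmas, which are proved afterwards.

**Lemma 3.1** *The function $\psi$ has a unique minimizer $\alpha_0$. For each $\rho>0$ there is $c>0$ such that $\Psi(v)\ge c\|v\|^2$ on $B_\rho$. Moreover, for a unit vector $\mathbf e$ and $t>0$, let*
$$\Delta_t(y)=\frac{\|y+t\mathbf e\|+\|y-t\mathbf e\|-2\|y\|}{t}\in[0,2].$$
*Then $E\Delta_t(\varepsilon-\alpha_0)\to0$ as $t\to0$.*

**Lemma 3.2** *(a) For $r\ge1$, $T_n\le V_n(r)=O(1+T_n)$ w.p. 1.*

*(b) If the model is not recurrent, then $\sup_nG_n<\infty$, and with positive probability there is $x\in B_3$ such that $W_n(x)=0$ for all $n$.*

*(c) Let $h_n=n^{-a}$. Then $P(\Lambda)=1$ if (1.1) holds, and $P(\Lambda)=0$ otherwise.*

*(d) If the model is stable, or if $(X_n)$ is tight, then the model is positive recurrent. If it is positive recurrent, then $(X_n)$ is tight and $\liminf T_n/n>0$ w.p. 1.*

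Once $r$ is fixed, we write $V_n=V_n(r)$, we denote by $\omega$ the modulus of continuity of $m$ on $B_r$, and we set
$$\beta(h)=\sup\{\|v\|^2+\sigma(z)\Psi(v/\sigma(z)):\ z\in B_r,\ \|v\|\le\omega(h)\}.$$
Since $\Psi(v)\le\|v\|$, we have $\beta(h)\to0$ as $h\to0$.

**Lemma 3.3** *Fix $r\ge2$ and $H\in(0,1]$. W.p. 1 on $\Lambda$, we have $b_n\log V_n/V_n\to0$, and for all large $n$ and all $x\in B_{r-1}$,*
$$W_n(x)\ge cV_n, \tag{3.2}$$
$$W_n(x)\min(1,\|m_n(x)-m(x)\|^2)\le C\Big(\sum_{i=1}^nw_i(x)\beta(h_i)+b_n\log V_n\Big), \tag{3.3}$$
$$\sum_{i=1}^nw_i(x)h_i^{2H}\le C\Big(\sum_{i=2}^nh_i^{2H}q_r(X_{i-2})+b_n\log V_n\Big). \tag{3.4}$$

**Lemma 3.4** *Assume that the model is recurrent. Let $r\ge1$ and let $A,D\subset B_r$ have positive measure. The chain can be constructed together with a $\sigma$-field $\mathcal H$ and $\mathcal H$-measurable finite times $i_1<i_2<\cdots$, all congruent to $3$ modulo $4$, such that:*

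*(a) the pairs $(Z_l,Y_l)=(X_{i_l-1},X_{i_l})$, $l\ge1$, are i.i.d., uniform on $D\times A$, and independent of $\mathcal H$;*

*(b) the rest of the trajectory is $\mathcal H$-measurable, and $X_{i_l-2}\in A$ for all $l$;*

*(c) for a deterministic constant $C_0$, w.p. 1, $l\le V_{i_l}\le C_0l$ for all large $l$.*

**Lemma 3.5** *Let $\lambda,c_2\in(0,1]$ and $C_2>0$. There exist $\delta>0$ and $j_0$ with the following property. Let $j\ge j_0$ and $\lambda j/\log j\le v_{j+1}\le\dots\le v_{2j}$. Then there are an interval $I\subset\{j+1,\dots,2j\}$ with $N$ elements, an integer $1\le k\le\min(N,\log j)$ and a number $v\ge\lambda j/\log j$ such that*
$$v\le v_l\le2v\ \ (l\in I),\qquad kv\ge\delta j,\qquad v\binom Nk\Big(\frac{c_2}v\Big)^k\exp\Big(-\frac{C_2N}v\Big)\ge\frac{c_2}2 .$$

**Proof of Theorem 1.1** If (1.1) holds, apply Lemma 3.2(c) and Theorem 1.2(i). If it fails and the model is recurrent, apply Lemma 3.2(c) and Theorem 1.2(ii). If the model is not recurrent, Lemma 3.2(b) shows that, with positive probability, $\mathrm{Err}_n(B_3)=\infty$ for all $n$. □

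**Proof of Theorem 1.2(i)** It is enough to consider $S=B_{r-1}$ for integers $r\ge2$. For fixed $N$ and $n\ge N$,
$$\sum_{i=1}^nw_i(x)\beta(h_i)\le Nb_N\beta(1)+\beta(h_N)W_n(x).$$
By Lemma 3.3, w.p. 1 on $\Lambda$, $\limsup_n\min(1,\mathrm{Err}_n(S)^2)\le C\beta(h_N)$. Let $N\to\infty$. □

**Proof of Theorem 1.2(ii)** Using countably many small balls, we may fix $D=B(x_0,2\rho)$ such that $\|m(x)-m(x_0)\|\le1$ on $D$. Let $D'=B(x_0,\rho)$.

*Step 1: observations that pull the median.* Fix a unit vector $\mathbf e$. For $s=\pm1$ let $A_s=B(m(x_0)+sL\mathbf e,1)$, where $L\ge9$ is so large that $A=A_{-1}\cup A_1$ is at distance more than $1$ from $D$.

If $\|z\|\le2$, the convex function $u\mapsto\|z+su\mathbf e\|$ is at most $2$ at $u=0$ and at least $6$ at $u=8$. Its slope is therefore at least $1/2$ on $[8,\infty)$. Consequently,
$$\|y-m(x)-st\mathbf e\|\le\|y-m(x)\|-t/2\qquad(y\in A_s,\ x\in D,\ 0<t\le1). \tag{3.5}$$
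Choose $r\ge1$ with $A\cup B(x_0,2\rho+1)\subset B_r$. We use the construction of Lemma 3.4 and set $v_l=b_{i_l}$, which is nondecreasing and $\mathcal H$-measurable.

*Step 2: choice of the stages.* For $i_{l-1}\le n<i_l$ we have $b_n\log b_n/V_n\le v_l\log v_l/(l-1)$. By Lemma 3.2(a), it follows that $\limsup v_l\log v_l/l>0$ w.p. 1 on $\Lambda^c$. Up to a null set, $\Lambda^c$ is thus covered by the events
$$\Omega_\lambda=\{v_j\ge\lambda j/\log j\text{ for infinitely many }j\}\in\mathcal H,\qquad\lambda=1,\tfrac12,\tfrac13,\dots$$
We fix $\lambda$ and work on $\Omega_\lambda$.

Choose $K_0>0$ such that $\kappa_0=|\{u:K(\|u\|)\ge K_0\}|$ is positive. Let $\delta$ be given by Lemma 3.5 for
$$c_2=\min\Big(1,\frac{\kappa_0}{4|D|}\Big),\qquad C_2=\frac{2|B_1|}{|D|}.$$
Select, $\mathcal H$-measurably, large indices $j_1<j_2<\cdots$ with $j_{q+1}\ge2j_q$ and $v_{j_q}\ge\lambda j_q/\log j_q$. At stage $q$ we write $j=j_q$, take $I,N,k,v$ from Lemma 3.5, and put
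$$n=i_{\max I},\qquad\mathcal G_q=\mathcal H\vee\sigma\big((Z_l,Y_l):l<\min I\big).$$
The $\mathcal G_q$ form a filtration. Given $\mathcal G_q$, the pairs $(Z_l,Y_l)$, $l\in I$, are i.i.d. and uniform on $D\times A$.

*Step 3: the other observations.* Let $\sum^*$ denote the sum over $i\le n$ with $i\notin\{i_l:l\in I\}$. For $x\in D$ and $t\in(0,1]$, set
$$W^*(x)=\sum\nolimits^*w_i(x),\qquad f^*(x,\alpha)=\sum\nolimits^*w_i(x)\|X_i-\alpha\|,$$
$$Q^*(x)=\sum\nolimits^*w_i(x)\Delta_t(X_i-m(x)).$$
The terms $i=i_l\pm1$ vanish on $D$, because $X_{i-1}\in A$ for these indices. Hence these three functions are $\mathcal G_q$-measurable.

We have $\int_Dw_i(x)\,dx\le\kappa\mathbf 1\{X_{i-1}\in B_r\}$, and $\Delta_t$ is $(4/t)$-Lipschitz. Therefore $\int_DW^*\le\kappa V_n$ and
$$\int_DQ^*\le\kappa\sum_{i=1}^n\mathbf 1\{X_{i-1}\in B_r\}\Big(\Delta_t\big(X_i-m(X_{i-1})\big)+\frac{4\omega(h_i)}t\Big).$$
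On $\{X_{i-1}\in B_r\}$, the mean of $\Delta_t(X_i-m(X_{i-1}))$ given $\mathcal F_{i-1}$ is at most
$$\zeta(t)=\sup_{z\in B_r}E\Delta_{t/\sigma(z)}(\varepsilon-\alpha_0).$$
By (3.1), and since $h_i\to0$, w.p. 1 we have $\int_DQ^*\le2\kappa\zeta(t)V_n+o(V_n)$. Moreover $V_n\le2C_0j$ at all late stages.

By Lemma 3.1, we can fix a deterministic $t\in(0,1]$ with $4\kappa C_0\zeta(t)<K_0\delta|D'|/8$. Then, w.p. 1, the event
$$\Gamma_q=\Big\{\int_DW^*\le2\kappa C_0j,\quad\int_DQ^*\le\frac{K_0\delta|D'|}8\,j\Big\}\in\mathcal G_q$$
occurs for all large $q$. On $\Gamma_q$, by Markov's inequality, the points $x\in D'$ such that
$$W^*(x)\le C_3j,\qquad Q^*(x)\le K_0\delta j/2,\qquad\text{where } C_3=8\kappa C_0/|D'|, \tag{3.6}$$
form a set of measure at least $|D'|/2$.

Let $\bar h=v^{-1/d}$, which is at most $\rho$ for large $j$. Take a maximal family $\mathcal X$ of points of $D'$ satisfying (3.6), with mutual distances greater than $2\bar h$. The windows $B(x,\bar h)$, $x\in\mathcal X$, are disjoint and contained in $D$. By maximality, their number $M$ satisfies
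$$M\ge\frac{|D'|\,v}{2^{d+1}|B_1|}. \tag{3.7}$$
The two increments $f^*(x,m(x)\pm t\mathbf e)-f^*(x,m(x))$ add up to $tQ^*(x)$. So for each $x\in\mathcal X$ there is a sign $s(x)$ such that
$$f^*(x,m(x)+s(x)t\mathbf e)-f^*(x,m(x))\le tK_0\delta j/4. \tag{3.8}$$

*Step 4: some window receives a cluster.* We condition on $\mathcal G_q$, assume that $\Gamma_q$ holds, and write $P^*$ for the conditional probability. The points of $\mathcal X$ and their signs are now fixed.

Call $l\in I$ *useful at $x$* if $K(\|Z_l-x\|/h_{i_l})\ge K_0$ and $Y_l\in A_{s(x)}$. This has probability $a_l=\kappa_0/(2|D|v_l)\ge c_2/v$. Since $h_{i_l}\le\bar h$, it implies $Z_l\in B(x,\bar h)$, an event of probability $\theta=C_2/(2v)$.

Let $E_x$ be the event that exactly $k$ indices $l\in I$ satisfy $Z_l\in B(x,\bar h)$, and that all of them are useful at $x$. With $\Sigma=\sum_{J\subset I,\,\#J=k}\prod_{l\in J}a_l$,
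$$P^*(E_x)=\Sigma\,(1-\theta)^{N-k}=:\varrho .$$
For large $j$ we have $1-\theta\ge\exp(-2\theta)$, so Lemma 3.5 gives $v\varrho\ge c_2/2$.

For distinct $x,x'\in\mathcal X$, the event $E_x\cap E_{x'}$ is empty if $N<2k$. Otherwise, for large $j$,
$$P^*(E_x\cap E_{x'})\le\Sigma^2(1-2\theta)^{N-2k}\le\varrho^2(1-\theta)^{-2k}\le2\varrho^2,$$
because $k\theta=O((\log j)^2/j)$. The second moment inequality and (3.7) now give
$$P^*\Big(\bigcup_{x\in\mathcal X}E_x\Big)\ge\frac{M\varrho}{1+2M\varrho}\ge c_3, \tag{3.9}$$
with a deterministic $c_3>0$.

*Step 5: the cluster displaces the median.* On $E_x$, only useful indices contribute to $w=\sum_{l\in I}w_{i_l}(x)$, and $w\ge K_0kv\ge K_0\delta j$. By (3.5), (3.8) and (3.6),
$$f_n(x,m(x)+s(x)t\mathbf e)-f_n(x,m(x))\le-\frac{tw}4,\qquad W_n(x)\le\Big(1+\frac{C_3}{K_0\delta}\Big)w .$$
Put $\eta=\frac t5\big(1+\frac{C_3}{K_0\delta}\big)^{-1}$. Let $\Xi_q$ be the event that, for some $x\in D$ and some $s=\pm1$,
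$$f_n(x,m(x)+st\mathbf e)-f_n(x,m(x))<-\eta W_n(x).$$
By continuity in $x$, this event is measurable, and it belongs to $\mathcal G_{q+1}$. By (3.9), $P(\Xi_q\mid\mathcal G_q)\ge c_3\mathbf 1_{\Gamma_q}$. So (3.1) shows that, w.p. 1 on $\Omega_\lambda$, infinitely many $\Xi_q$ occur.

Finally, $f_n(x,\cdot)$ is $W_n(x)$-Lipschitz. At a point $x$ realizing $\Xi_q$, every minimizer therefore satisfies
$$W_n(x)\,\|m_n(x)-m(x)\|\ge f_n(x,m(x))-f_n(x,m_n(x))>\eta W_n(x).$$
Hence $\limsup_n\mathrm{Err}_n(D)\ge\eta$ w.p. 1 on $\Omega_\lambda$. □

**Proof of Theorem 1.3** Take $r\ge2$ with $S\subset B_{r-1}$. By (C1) and (C2), $\beta(h)\le Ch^{2H}$. The sequence $(h_i^{2H})$ is nonincreasing and at most $1$, so (C3) and summation by parts give, w.p. 1,
$$\sum_{i=2}^nh_i^{2H}q_r(X_{i-2})=O\Big(1+\sum_{i=1}^nh_i^{2H}\mathbf 1\{X_i\in B_1\}\Big).$$
Combine this with (3.2)–(3.4) and Lemma 3.2(a). By Theorem 1.2(i), the minimum with $1$ in (3.3) can be dropped for large $n$. □

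**Proof of Corollary 1.1** Both choices are bandwidth sequences. Since $T_i+1\le M_i\le T_i+3$, both satisfy $P(\Lambda)=1$. Part (i) follows from Theorem 1.2(i). Part (ii) follows from Theorem 1.3, because the sum appearing there is at most
$$\sum_{k=1}^{T_n}\Big(\frac{\log(k+3)}k\Big)^{2H/(2H+d)}=O\Big(T_n\Big(\frac{\log T_n}{T_n}\Big)^{2H/(2H+d)}\Big).\qquad\square$$

It remains to prove the lemmas.

**Proof of Lemma 3.1** The function $\psi$ is convex and $1$-Lipschitz. It tends to infinity with $\|\alpha\|$, because $\psi(\alpha)\ge\|\alpha\|-2E\min(\|\varepsilon\|,\|\alpha\|)$. Let $\alpha_0$ be any minimizer, $\mathbf e$ a unit vector and $0<t\le1$.

For $\|z\|\le1$, the convex function $f(s)=\|z+s\mathbf e\|$ satisfies $f(0)\le1$ and $f(\pm4)\ge3$. Its slope is thus at least $1/2$ on $[4,\infty)$ and at most $-1/2$ on $(-\infty,-4]$. Hence
$$t\int_{-5}^5\Delta_t(z+s\mathbf e)\,ds=\int_5^{5+t}[f(s)-f(s-t)]\,ds+\int_{-5-t}^{-5}[f(s)-f(s+t)]\,ds\ge t^2 .$$
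Integrate over the $z\in B_1$ which are orthogonal to $\mathbf e$ for the Euclidean product (take $z=0$ if $d=1$). By equivalence of norms, $t\int_{B_6}\Delta_t\ge ct^2$, with $c$ independent of $\mathbf e$. As $\Psi\ge0$, (C0) gives
$$\Psi(2t\mathbf e)\ge\Psi(2t\mathbf e)-2\Psi(t\mathbf e)=t\int\Delta_t(y)\,g(y+\alpha_0+t\mathbf e)\,dy\ge ct^2 .$$
This is the quadratic bound on $B_2$. For $\|v\|>2$, convexity gives $\Psi(v)\ge\frac{\|v\|}2\Psi(2v/\|v\|)$. The bound on every $B_\rho$ and the uniqueness of $\alpha_0$ follow.

On each line parallel to $\mathbf e$, the norm is differentiable outside a countable set. So $\Delta_t\to0$ almost everywhere as $t\to0$, and dominated convergence gives the last claim. □

**Proof of Lemma 3.2** We have
$$P(X_i\in B_1\mid\mathcal F_{i-1})\ge p_r|B_1|\,\mathbf 1\{X_{i-1}\in B_r\}. \tag{3.10}$$
Together with (3.1), this proves (a).

We next split the chain as in [1, 17]. Let $\pi=p_1|B_1|/2$. When $X_{i-1}\in B_1$, toss an independent coin with success probability $\pi$. After a success, draw $X_i$ uniformly on $B_1$; after a failure, draw it from the residual kernel. The successes occur at times $\tau_1<\tau_2<\cdots$, which form a delayed, possibly terminating, renewal process. Its gaps $R_k=\tau_{k+1}-\tau_k$ are distributed as a variable $R$ with values in $\{1,2,\dots,\infty\}$. Let $N_n=\#\{k:\tau_k\le n\}$. By construction and (3.1),
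$$\pi G_{n-1}\le EN_n\le G_n,\qquad\frac\pi2T_n-O(1)\le N_n\le T_n\quad\text{w.p. 1}. \tag{3.11}$$

*(b)* Suppose first that $R<\infty$ w.p. 1. Then $u(z)=P(T_n\to\infty\mid X_0=z)$ equals $1$ for some $z$. The identity $u(z)=\int p(z,y)u(y)\,dy$ and the positivity of $p$ give $u=1$ almost everywhere, and then everywhere. So the model is recurrent.

If the model is not recurrent, we therefore have $P(R=\infty)>0$, and $G_n$ is bounded by (3.11). By (a), the chain then visits $B_4$ finitely often. Each $X_N$ with $N\ge1$ has a density, so the starting points from which $B_4$ is never visited with positive probability form a set of positive measure. Since $X_1$ has a positive density, $P(X_n\notin B_4\text{ for all }n\ge1)>0$. On this event, all the weights vanish on $B_3\setminus B(X_0,1)$.

*(c)* Put $\gamma=ad$, so that $\Lambda=\{T_n/(n^\gamma\log n)\to\infty\}$. If $\gamma\ge1$, or if the model is not recurrent, the series diverges and $P(\Lambda)=0$. Assume now that the model is recurrent. By (3.11), all the $\tau_k$ are finite.

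Let $U_n=\sum_{k\ge0}P(R_1+\dots+R_k<n)$. Wald's identity, applied to the $\min(R_k,n)$ up to the first time their sum reaches $n$, gives the classical bound $n\le U_nE\min(R,n)\le2n$ (see Erickson [9]). Also $EN_n=E[U_{n+1-\tau_1}]$, $0\le U_{n+1}-U_n\le1$ and $U_n\to\infty$, so that $EN_n/U_n\to1$. Hence
$$G_n\asymp\frac n{E\min(R,n)}. \tag{3.12}$$

For $\gamma<1$, define
$$\Phi(y)=\sum_{n\ge2}n^{\gamma-2}(\log n)\min(y,n).$$
This function is nondecreasing and subadditive, and $\Phi(y)\asymp y^\gamma\log y$ as $y\to\infty$. By (3.12), condition (1.1) is equivalent to $E\Phi(R)<\infty$. By (3.11), $\Lambda=\{N_n/\Phi(n)\to\infty\}$ up to a null set. What remains is a strong law of Feller's type [10], which we prove directly.

Suppose that $E\Phi(R)<\infty$. For any $y>0$,
$$\Phi(\tau_{k+1})\le\Phi(\tau_1+ky)+\sum_{l=1}^k\Phi(R_l)\mathbf 1\{R_l>y\}.$$
Thus $\limsup\Phi(\tau_{k+1})/k\le E[\Phi(R)\mathbf 1\{R>y\}]$ w.p. 1. Letting $y\to\infty$ gives $\Phi(\tau_{k+1})/k\to0$. Since $\Phi(n)/N_n\le\Phi(\tau_{k+1})/k$ for $\tau_k\le n<\tau_{k+1}$, we get $P(\Lambda)=1$.

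Suppose that $E\Phi(R)=\infty$. By the second Borel–Cantelli lemma, $\Phi(R_k)\ge k$ infinitely often. For such $k$ and $n=\tau_{k+1}$, we have $N_n/\Phi(n)\le2$. So $P(\Lambda)=0$.

*(d)* Under tightness, $\liminf EV_n(r)/n>0$ for large $r$. Under stability the same holds, by the portmanteau theorem and Fatou's lemma. In both cases (3.10) gives positive recurrence.

Conversely, a positive recurrent model is recurrent by (b), and $ER<\infty$ by (3.12). Hence $T_n\ge N_n\sim n/ER$ w.p. 1. Decomposing according to the last renewal up to time $n$ gives
$$P(\|X_n\|>y)\le P(\tau_1>n)+E\sum_{\tau_1\le i<\tau_2}\mathbf 1\{\|X_i\|>y\}.$$
The last term tends to $0$ as $y\to\infty$ by dominated convergence, which proves tightness. □

**Proof of Lemma 3.3** On $\Lambda$ we have $V_n\to\infty$ and $b_n\log b_n/V_n\to0$. For each $n$, either $b_n\le\sqrt{V_n}$ or $\log V_n\le2\log b_n$. Hence $b_n\log V_n/V_n\to0$.

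Let $S=B_{r-1}$. For $\alpha\in\mathbb R^d$ and $u\in B_1$, put
$$\ell_i(\alpha,u)=\|X_i-\alpha-u\|-\|X_i-\alpha\|,$$
$$\bar\ell_i(\alpha,u)=\int(\|y-\alpha-u\|-\|y-\alpha\|)\,p(X_{i-1},y)\,dy .$$

*The drift.* Suppose that $x\in S$ and $w_i(x)>0$. Then $z=X_{i-1}$ lies in $B_r$, and $v=m(x)-m(z)$ has norm at most $\omega(h_i)$. By Lemma 3.1, there is $c_1\in(0,1/4]$, depending only on $r$ and the model, such that $\sigma(z)\Psi((u+v)/\sigma(z))\ge4c_1\|u+v\|^2$. Since $\|u+v\|^2\ge\|u\|^2/2-\|v\|^2$,
$$\bar\ell_i(m(x),u)=\sigma(z)\Big[\Psi\Big(\frac{u+v}{\sigma(z)}\Big)-\Psi\Big(\frac v{\sigma(z)}\Big)\Big]\ge2c_1\|u\|^2-\beta(h_i). \tag{3.13}$$

*Fixed parameters.* Fix $x\in S$, $\alpha$, $u$ and an integer $k\ge1$. Let $w_i^k=w_i(x)\mathbf 1\{b_i\le k\}$, which lies in $[0,k]$ and is $\mathcal F_{i-1}$-measurable. As $|\ell_i|\le\|u\|$, Hoeffding's lemma shows that
$$\exp\Big(\frac{2c_1}k\sum_{i=1}^nw_i^k\big(\bar\ell_i-\ell_i-c_1\|u\|^2\big)\Big)$$
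is a supermartingale. Moreover, $h_i$ is $\mathcal F_{i-2}$-measurable, so for $i\ge2$,
$$\kappa p_r\mathbf 1\{X_{i-2}\in B_r,\ b_i\le k\}\le E[w_i^k\mid\mathcal F_{i-2}]\le\kappa q_r(X_{i-2}).$$
Apply the maximal inequality to the supermartingale, and (3.1) to the sequences $w_i^k/k$ and $h_i^{2H}w_i^k/k$. With probability at least $1-5\exp(-y)$, we get for all $n$
$$\begin{aligned}
\sum_{i=1}^nw_i^k\big(\bar\ell_i-\ell_i-c_1\|u\|^2\big)&\le\frac{ky}{2c_1},\\
\sum_{i=2}^nw_i^k&\ge\frac{\kappa p_r}2\sum_{i=2}^n\mathbf 1\{X_{i-2}\in B_r,\ b_i\le k\}-ky,\\
\sum_{i=2}^nh_i^{2H}w_i^k&\le2\kappa\sum_{i=2}^nh_i^{2H}q_r(X_{i-2})+ky .
\end{aligned} \tag{3.14}$$

*Uniformity.* Let $\Theta=S\times B_\rho\times B_1$, where $B_\rho\supset m(S)$. For each integer $j\ge2$, take a $j^{-3}$-net of $\Theta$ with $O(j^{9d})$ points, and let $y=(9d+3)\log j$. By the Borel–Cantelli lemma, w.p. 1 and for all large $j$, (3.14) holds for all $n$, all $k\le j$ and all $(x,\alpha,u)$ in the net.

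On $\Lambda$ and for large $n$, we may take $j=V_n$ and $k=\lceil b_n\rceil\le j$. Then $w_i^k=w_i(x)$ for $i\le n$. At most $j$ of these weights are not identically zero on $S$. Each is bounded by $j$ and is $Cj^2$-Lipschitz in $x$. The functions $\ell_i$ and $\bar\ell_i$ are bounded by $1$ and are $2$-Lipschitz in each argument. So the left sides of (3.14) are $Cj^3$-Lipschitz on $\Theta$, and (3.14) holds on all of $\Theta$ up to an additive constant.

Since $ky=O(b_n\log V_n)=o(V_n)$, the second line of (3.14) gives (3.2). The third line and $w_1\le b_n$ give (3.4). The first line with $\alpha=m(x)$, together with (3.13), gives for all $x\in S$ and $u\in B_1$
$$f_n(x,m(x)+u)-f_n(x,m(x))\ge c_1\|u\|^2W_n(x)-\sum_{i=1}^nw_i(x)\beta(h_i)-Cb_n\log V_n .$$
By convexity, the left side is nonpositive when $u$ lies on the segment from $0$ to $m_n(x)-m(x)$. Choosing on this segment the point of norm $\min(1,\|m_n(x)-m(x)\|)$ proves (3.3). □

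**Proof of Lemma 3.4** Given $X_0=z\in B_r$, the density of $(X_1,\dots,X_4)$ is at least $p_r^4$ on $A\times D\times A\times A$. Its law thus dominates $\pi'$ times the uniform law on this set, where $\pi'=p_r^4|A|^3|D|/2$.

Take an i.i.d. sequence $(Z_l,Y_l)$, uniform on $D\times A$, and build the chain in blocks of four steps. If $X_{4k}\notin B_r$, draw the next block from its transition law. If $X_{4k}\in B_r$, toss a coin with success probability $\pi'$. After a failure, draw the block from the residual kernel. At the $l$-th success, set $i_l=4k+3$ and
$$(X_{4k+1},X_{4k+2},X_{4k+3},X_{4k+4})=(U_l,Z_l,Y_l,U_l'),$$
where $U_l,U_l'$ are independent and uniform on $A$. The resulting chain has the right law.

Let $\mathcal H$ be generated by $X_0$ and all the independent random inputs other than the $(Z_l,Y_l)$. The last coordinate of a block never depends on these pairs, so (a) and (b) hold.

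For $s\in\mathbb Z/4\mathbb Z$, let $V_n^s$ count the visits to $B_r$ at times $i\le n$ with $i\equiv s$. By (3.1),
$$V_n^{s+1}\ge\tfrac12p_r|B_r|\,V_n^s-O(1),\qquad\#\{l:i_l\le n\}\ge\tfrac12\pi'V_n^0-O(1).$$
Hence $V_n\le C\,\#\{l:i_l\le n\}+O(1)$ w.p. 1, with $C$ deterministic. Since $V_n\to\infty$, all the $i_l$ are finite and the upper bound in (c) holds. The lower bound holds because $X_{i_l}\in B_r$ for each $l$. □

**Proof of Lemma 3.5** For each integer $s\ge0$, the indices $l\in\{j+1,\dots,2j\}$ with
$$2^s\lambda j/\log j\le v_l<2^{s+1}\lambda j/\log j$$
form an interval. Since $\sum_{s\ge0}2^{-s-1}=1$, one of these intervals has at least $2^{-s-1}j$ elements. Take the smallest such $s$ and put $v=2^s\lambda j/\log j$. We let $I$ consist of the first $N$ elements of this interval, with $N$ chosen below. Set
$$C_4=\frac1\lambda\Big(C_2+2\sup_{s'\ge0}2^{-s'}\log\frac{2^{s'+2}}{c_2}\Big),\qquad\delta=\min\Big(\frac\lambda2,\frac1{2C_4}\Big).$$

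If $v\ge\delta j$, take $N=k=1$. The last inequality of the lemma becomes $\exp(-C_2/v)\ge1/2$, which holds for large $j$.

If $v<\delta j$, take $k=\lceil\delta j/v\rceil$ and $N=\lceil2^{-s-1}\delta j\rceil$. For large $j$,
$$k\le\frac{2\delta j}v=\frac{2^{1-s}\delta\log j}\lambda\le\log j,\qquad\frac N{kv}\ge2^{-s-2},\qquad\frac Nv\le\frac{\delta\log j}\lambda+1 .$$
In particular $N/k\ge\lambda j/(4\log j)\ge1$. Using $\binom Nk\ge(N/k)^k$, we obtain
$$\binom Nk\Big(\frac{c_2}v\Big)^k\exp\Big(-\frac{C_2N}v\Big)\ge\exp(-C_4\delta\log j-C_2)\ge\frac{\exp(-C_2)}{\sqrt j}.$$
After multiplication by $v\ge\lambda j/\log j$, the right side exceeds $c_2/2$ for large $j$. All the thresholds on $j$ depend only on $\lambda$, $c_2$ and $C_2$. □
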